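# A Fifth-Root Law for Solving Positive Definite Systems with $k$ Large Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of access to the matrix are needed to solve an $n\times n$ positive definite system $Ax=b$ in which all but $k$ eigenvalues are within a constant factor of the smallest. If each round takes $w$ arbitrary linear measurements of $A$, where $n+k^2\le w\le nk$, the answer is

$$\tilde\Theta\big((nk/w)^{1/5}\big),$$

up to factors polylogarithmic in $n$, the condition number and the inverse accuracy. The block coordinate method of Dereziński and Yang uses $\tilde O(n/k)$ rounds, and multi-level sketching uses $\tilde O(\sqrt{n/k})$. Our algorithm improves both counts. Our lower bound shows that a solver with polylogarithmically many rounds needs $\tilde\Omega(nk)$ measurements, the size of a rank-$k$ preconditioner.

The lower bound is unconditional and allows unlimited computation. It hides a Wishart-like matrix in a random subspace under Gaussian noise, and reduces general measurements to batches of products with that matrix. The same law holds for arbitrary communication protocols in which $A$ is a sum of matrices of unrestricted magnitude held by $2n^3$ servers. This also gives a memory lower bound for multi-pass turnstile streams with unrestricted updates.

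## 1 Introduction

Regularization and noise often produce positive definite matrices whose spectrum is flat apart from $k$ large eigenvalues. There are two classical ways to solve such a system. Conjugate gradient (CG) takes about $k$ iterations, each learning $n$ numbers about the matrix [AL86]. Alternatively, block power iteration learns the top eigenspace, which takes $nk$ numbers to describe, and preconditioned CG then finishes in a logarithmic number of steps.

Dereziński and Yang [DY24] showed that the eigenspace does not have to be learned. Their block coordinate method works with $O(k)\times O(k)$ submatrices and runs in time $\tilde O(n^2+nk^{\omega-1})$. Implicit multi-level preconditioners [DMY25, DS25] later brought this to $\tilde O(n^2+k^\omega)$, which is optimal unless general systems can be solved faster than in matrix multiplication time.

These savings come with a long chain of dependent steps. The method of [DY24] returns to the matrix $\tilde O(n/k)$ times, and that of [DMY25], with a sketch of size $\tilde O(k)$, returns $\tilde O(\sqrt{n/k})$ times. When the matrix is distributed or streamed, each return can cost a synchronization or a pass. We therefore ask:

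> How many rounds does a solver need if it learns less about the matrix than a preconditioner would?

The matrix–vector model cannot answer this question, because the algorithms above work outside it. We use the model of **linear measurements**. The algorithm knows $b$. In each round it chooses matrices $M_1,M_2,\dots$, depending on earlier answers and on its randomness, and receives the numbers $\operatorname{tr}(M_j^\top A)$ exactly. Its **width** is the largest number of measurements in a round. Computation is free. Entries, submatrices, sketches and matrix–vector products are all special cases.

| Method | Width | Rounds |
|---|---|---|
| Conjugate gradient | $n$ | $k$ |
| Power iteration and preconditioned CG | $nk$ | $1$ |
| Block coordinate descent [DY24] | $k^2$ | $n/k$ |
| Multi-level sketching [DMY25] | $n+k^2$ | $(n/k)^{1/2}$ |
| **This paper, upper and lower bound** | any $w\in[n+k^2,\,nk]$ | $(nk/w)^{1/5}$ |

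*Table 1: Solving a positive definite system with $k$ large eigenvalues. Logarithmic factors are omitted.*

### 1.1 Main Results

Let $\mathcal P(n,k,\kappa)$ be the set of symmetric $n\times n$ matrices whose eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy $\lambda_1\le\kappa$, $\lambda_{k+1}\le2$ and $\lambda_n\ge1$. An **$\epsilon$-solution** is a vector $\tilde x$ with $\|\tilde x-x^*\|_A\le\epsilon\|x^*\|_A$, where $x^*=A^{-1}b$. The notation $\tilde O$ hides powers of $\log(n\kappa/\epsilon)$.

**Theorem 1.1 (Rounds at a given width).** *Let $n+k^2\le w\le nk$. An algorithm of width $w$ finds an $\epsilon$-solution on $\mathcal P(n,k,\kappa)$, with probability $0.9$, in $\tilde O((nk/w)^{1/5})$ rounds. Every algorithm of width $w$ that finds a $\frac12$-solution on $\mathcal P(n,k,n)$ with probability $2/3$ needs*

$$\Omega\big((nk/w)^{1/5}/\log^{7/5}n\big)\ \text{rounds}.$$

For example, take $k=\sqrt n$ and width $\tilde O(n)$. CG and [DY24] use about $n^{1/2}$ rounds, and [DMY25] uses about $n^{1/4}$. The optimum is $n^{1/10}$.

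**Total number of measurements.** Behind Theorem 1.1 is a trade-off that lets the algorithm distribute its measurements freely among the rounds.

**Theorem 1.2 (Trade-off, simplified Theorems 3.1 and 3.2).** *For every $r\ge1$, an $\epsilon$-solution on $\mathcal P(n,k,\kappa)$ can be found with probability $0.9$ in $\tilde O(r)$ rounds using $\tilde O(nk/r^4+k^2+nr)$ measurements. Conversely, suppose $r^4\log^7n\le c\min\{k,n/k\}$ for a small absolute constant $c$. Then finding a $\frac12$-solution on $\mathcal P(n,k,n)$ with probability $2/3$ in $r$ rounds requires*

$$\Omega\big(nk/(r^4\log^7n)\big)\ \text{measurements}.$$

In this range the bounds match up to logarithms whenever $r\le k^{1/5}$.

**Distributed and streaming algorithms.** The lower bound extends to algorithms that are not linear. Suppose several servers hold symmetric real matrices whose sum is $A$, and each server broadcasts $w$ arbitrary bits per round. Only the sum has to lie in $\mathcal P$.

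**Theorem 1.3 (Protocols and streams).**

1. *For $n+k^2\le w\le nk$ and polynomially many servers, $\tilde O((nk/w)^{1/5})$ rounds suffice for an $\epsilon$-solution on $\mathcal P(n,k,\kappa)$ with probability $0.9$.*
2. *Suppose $r^4\log^7n\le c\min\{k,n/k\}$. Every $r$-round protocol for $2n^3$ servers that finds a $\frac12$-solution on $\mathcal P(n,k,n)$ with probability $2/3$ has $w=\Omega(nk/(r^5\log^7n))$. Hence part 1 is optimal up to logarithms for this number of servers.*
3. *The bound in part 2 also holds for the bits of memory of an $r$-pass algorithm that receives $A$ as a stream of $O(n^5)$ additive real updates.*

**Scope.** The lower bounds carry over to general square systems and least squares, while the algorithm needs positive definiteness. We make no claim about arithmetic running time. The hard summands and updates in Theorem 1.3 have magnitude $2^{\operatorname{poly}(n)}$. We do not show that part 3 is tight, since our algorithm remembers more than one round of answers.

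### 1.2 Our Techniques

The exponent in Theorem 1.2 has a simple source. Eigenvalues of size $L$ cost CG about $r=\sqrt L$ iterations. In a random $s\times s$ compression of $A$, they shrink to $Ls/n$, while the flat part of the spectrum collapses into an interval of length $\sqrt{s/n}$. After subtracting the center of that interval, the large eigenvalues become visible at $s\approx n/L^2$. Learning $k$ eigenvectors of the compression then costs $sk\approx nk/r^4$ measurements. This is our algorithm.

To show that nothing does better, we take a matrix of the form $LVGV^\top+(\text{noisy identity})$, where $V$ is an $n\times k$ Gaussian matrix and $G$ is a $k\times k$ **core**. The proof has three steps.

**1. Hiding the core.** An algorithm that knew $V$ could read $G$ with $k^2$ measurements, and an adaptive algorithm does learn parts of $V$. We track the directions that it measures heavily, and reveal $G$ on a short Krylov space generated by them. Outside that space, all the measurements together are no stronger than one noisy look at $G$. The posterior of $V$ is not Gaussian, so we control it through the gradient of its log-density.

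**2. Absorbing the noisy look.** The hard core is essentially a square Wishart matrix, but a Wishart matrix observed in Gaussian noise is no longer Wishart. We choose a different prior, under which the *posterior* is Wishart up to negligible error.

**3. Batched products with a Wishart matrix.** What remains is an algorithm that makes at most $k/2$ products with $G$, in few batches. An exact moment computation shows that each batch gains only a constant in the quadratic objective, however large the batch is. The optimum is of order $\sqrt L$.

### 1.3 Background and Related Work

**Solvers.** Our algorithm follows the two-level Nyström scheme of [DMY25]. We add a shift, which improves the preconditioned condition number from $n/s$ to $\sqrt{n/s}$, and power iteration on the compression. Scalar shifts have been used in kernel approximation [WLZ16].

**Query lower bounds.** For matrix–vector queries, lower bounds linear in $k$ are known [DLNR24, DEM26]. They do not extend to our model: for $k\le\sqrt n$, Theorem 1.1 uses only $\tilde O(k^{1/5})$ rounds of width $O(n)$. For general measurements, the closest published work we know is by Kacham and Woodruff [KW23]. They show that low-rank approximation needs $\Omega(\log n/\log\log n)$ rounds at width $n^{2-\Omega(1)}$. Using Gaussian noise to make exact queries noisy follows their work and [SER18]. Step 3 builds on the hidden Wishart property of Braverman, Hazan, Simchowitz and Woodworth [BHSW20].

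**Probabilistic tools.** Step 1 uses the Otto–Villani interpolation [OV00] in an $L^p$ form, as in [LNP15]. The prior in Step 2 comes from the Hubbard–Stratonovich transformation. Our simulation of noisy answers is a form of Gaussian cloning [BBH18].

**Streams and sketches.** Reductions from turnstile algorithms to linear sketches go back to [LNW14], with a multi-pass version in [AHLW16]. Section 9 adapts the Fourier argument of Hosseini, Lovett and Yaroslavtsev [HLY19], which rests on Chang's lemma, to real inputs and many rounds.

## 2 Preliminaries

**Notation.** We write $\operatorname{Sym}_n$ for the symmetric matrices with inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $C,c$ denote absolute positive constants, and $X\asymp Y$ means $cY\preceq X\preceq CY$. We assume that $n$ is large and $\epsilon\le1/2$. We fix $p=\lceil2\log n\rceil$ and write $\mathbb E_pY=(\mathbb E|Y|^p)^{1/p}$.

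By Gram–Schmidt, we may assume that the measurement matrices of an algorithm are symmetric and orthonormal. If $W$ is a standard Gaussian element of $\operatorname{Sym}_n$, adaptively chosen orthonormal measurements of $W$ are independent $N(0,1)$ variables. Also, $\|W\|\le2\sqrt n$ with probability $1-e^{-cn}$. We freely use standard bounds on the extreme singular values of Gaussian matrices [Ver18].

**Concentration and transport.**

**Lemma 2.1 ([Tro12, Theorem 1.5]).** *Let $\mathcal T$ be a centered Gaussian linear map between Euclidean spaces of dimension at most $n^2$. Suppose $\mathbb E\|\mathcal Tx\|^2\le v$ and $\mathbb E\|\mathcal T^*y\|^2\le v$ for all unit $x,y$. Then $\Pr\{\|\mathcal T\|\ge t\}\le2n^2e^{-t^2/2v}$, and so $\mathbb E_p\|\mathcal T\|\le C\sqrt{v\log n}$.*

**Lemma 2.2 ([APS11, Theorem 1]).** *Let $\xi_j$ be independent $N(0,1)$ variables, and let each vector $x_j$ be determined by $\xi_1,\dots,\xi_{j-1}$. Put $z=\sum_j\xi_jx_j$ and $\Sigma=\sum_jx_jx_j^\top$. For fixed $a,t>0$, with probability at least $1-e^{-t}$,*

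$$z^\top(\Sigma+aI)^{-1}z\le\log\det(I+\Sigma/a)+2t\le\operatorname{tr}(\Sigma)/a+2t.$$

**Lemma 2.3 (Transport).** *Let $X$ have density proportional to $e^\psi$ with respect to the standard Gaussian measure on a Euclidean space, where $\psi$ is a polynomial bounded above. Then $X$ can be coupled with a standard Gaussian $X'$ so that $\mathbb E_p\|X-X'\|_*\le\mathbb E_p\|\nabla\psi(X)\|_*$ for every norm $\|\cdot\|_*$.*

We prove Lemma 2.3 in Appendix A.

**Wishart matrices.** Let $\mathcal W_d$ be the law of $\Gamma\Gamma^\top$, where $\Gamma$ is $d\times d$ with independent $N(0,1)$ entries.

**Lemma 2.4 ([Mui82, Section 3.2], [DE02]).** *Let $X\sim\mathcal W_d$.*

1. *Partition $X$ with a leading block $X_{11}$ of size $q\le d-2$. Then $\mathbb EX_{11}^{-1}=I/(d-q-1)$. Given $X_{11}$, the rows of $X_{21}X_{11}^{-1}$ are independent $N(0,X_{11}^{-1})$. The Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$ has law $\mathcal W_{d-q}$ and is independent of $(X_{11},X_{21})$.*
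2. *After an orthogonal change of basis fixing $e_1$, we have $X=BB^\top$, where $B$ is lower bidiagonal with $B_{ii}\sim\chi_{d-i+1}$ and $B_{i+1,i}\sim\chi_{d-i}$.*

**Block power iteration.**

**Lemma 2.5 ([MM15, Theorem 1]).** *Given $X\in\operatorname{Sym}_s$, block power iteration uses $O(\log s)$ products of $X$ with $s\times k$ matrices. With probability $0.99$, it returns $Y\in\mathbb R^{s\times k}$ with orthonormal columns and $\|(I-YY^\top)X\|\le2\sigma_{k+1}(X)$.*

## 3 Main Algorithm and Lower Bound

### 3.1 Shifted Nyström Solver

Below, $C_1\ge1$ is a sufficiently large constant. The matrices $\hat A$, $F$ and $M$ are accessed only through measurements of $A$.

> **Algorithm 1** (sketch size $s$).
> 1. Draw $\Omega\in\mathbb R^{n\times s}$ with independent $N(0,1/n)$ entries, and set $\eta=\sqrt{s/n}$.
> 2. Measure the leading $(k+1)\times(k+1)$ block of $\Omega^\top A\Omega$. Let $\hat\mu$ be its smallest eigenvalue.
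> 3. Apply Lemma 2.5 to $\hat A=\Omega^\top A\Omega-\hat\mu I$ to obtain $Y$.
> 4. Measure $K=Y^\top\hat AY+3C_1\eta I$. Define $S=\Omega Y$, $F=K^{-1/2}S^\top A$ and $M=F^\top F+\eta^{-1}I$.
> 5. Measure $F\Psi$ for a Gaussian matrix $\Psi\in\mathbb R^{n\times O(k)}$.
> 6. Run CG on $Ax=b$ with preconditioner $M$, applying $M^{-1}$ approximately as in Section 8.

**Theorem 3.1 (Upper bound).** *Suppose $\lambda_1\le2\kappa$, $\lambda_{k+1}\le3$, $\lambda_n\ge\frac12$ and $Ck\le s\le n$. With probability $0.95$, Algorithm 1 returns an $\epsilon$-solution. Steps 1–5 use $O(\log n)$ rounds of $O(sk)$ measurements. Step 6 uses $O((n/s)^{1/4}\log(n\kappa)\log(1/\epsilon))$ rounds of at most $n$ measurements.*

### 3.2 Lower Bound

**Theorem 3.2 (Lower bound).** *There is a constant $c>0$ such that the following holds. If $r\ge1$ and $r^4\log^7n\le c\min\{k,n/k\}$, there is a distribution on pairs $(A,b)$ with $\Pr\{A\in\mathcal P(n,k,n)\}=1-o(1)$ on which every $r$-round algorithm with*

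$$m\le c\,nk/(r^4\log^7n)$$

*measurements returns a $\frac12$-solution with probability at most $1/10$.*

*Proof of Theorems 1.1 and 1.2.* If $Ck>n$, read the whole matrix using $O(k^2)$ measurements. Otherwise take $s=\lceil\max\{Ck,n/r^4\}\rceil$ in Theorem 3.1. Together with Theorem 3.2, this proves Theorem 1.2.

At width $w\ge n+k^2$, split each setup round into $O(1+nk/(r^4w))$ rounds. The choice $r=(nk/w)^{1/5}$ gives the upper bound of Theorem 1.1.

For the lower bound, if $r$ is in the range of Theorem 3.2, then $rw\ge c\,nk/(r^4\log^7n)$. If it is not, then $r^5\log^7n>c\min\{k,n/k\}\ge c\,nk/w$. ∎

## 4 Overview of the Analysis

This section proves Theorem 3.2 from four lemmas, which are established in Sections 5–7. For a small constant $c_0$, fixed in Section 5, set

$$D=\lceil\log_2n\rceil+1,\qquad T=r(D+1)+1,\qquad\ell=10^5T,\qquad L=\ell^2,$$

$$\gamma=5L,\qquad\beta=\frac k{400},\qquad\theta=\frac{c_0\,n}{(\gamma\log n)^2}.$$

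If $c$ is small enough, the assumptions of Theorem 3.2 give

$$k\ge\log^7n,\quad\ell^4\le k,\quad Lk/n=o(1),\quad k\log n\le\theta,\quad m\le\frac{\theta k}{10D}.\tag{4.1}$$

Let $V\in\mathbb R^{n\times k}$ have independent $N(0,1/n)$ entries, let $W$ be standard Gaussian in $\operatorname{Sym}_n$, and draw $G$ from the prior $\nu$ of Lemma 4.2, all independently. The hard instance is

$$A=\frac32I+L\Big(VGV^\top-\frac{\operatorname{tr}G}nI\Big)+\frac1{5\sqrt n}W,\qquad b=Ve_1.$$

The trace term keeps a measurement of $\operatorname{tr}A$ from revealing $\operatorname{tr}G$ too accurately.

We may assume that the algorithm is deterministic. After a known shift and rescaling, its $j$th answer is

$$y_j=\langle\Phi_j,G\rangle+\xi_j,\qquad\Phi_j=\gamma\sqrt n\Big(V^\top M_jV-\frac{\operatorname{tr}M_j}nI\Big),\tag{4.2}$$

where the $\xi_j$ are independent $N(0,1)$ variables, independent of $(V,G)$.

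### 4.1 Hiding the Core

We maintain a growing **heavy subspace** $H\subseteq\mathbb R^n$, initially zero. Once the measurements of a round are chosen, let $\rho=\sum_jM_j^2$, summed over this round and all earlier ones. While some unit vector $h\perp H$ has $h^\top\rho h>\theta$, add it to $H$.

The added vectors are orthonormal, $\rho$ only increases, and $\operatorname{tr}\rho\le m$. Hence $\dim H\le m/\theta$. In each round, define the Krylov spaces

$$\mathcal K_0=\operatorname{span}(e_1)+V^\top H,\qquad\mathcal K_{d+1}=\mathcal K_d+G\mathcal K_d,$$

and let $Q_d$ be the projection onto $\mathcal K_d^\perp$. These spaces grow from round to round. By (4.1),

$$\dim\mathcal K_D\le(D+1)(1+m/\theta)\le k/2-1.\tag{4.3}$$

**Lemma 4.1 (The remaining measurements are weak).** *Fix $G\in\operatorname{Sym}_k$ with $\|G\|\le10$. With probability $1-O(1/n)$, in every round the measurements chosen so far satisfy*

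$$\sum_j\langle\Phi_j,X\rangle^2\le\frac\beta2\|X\|_F^2\quad\text{for all }X\in\operatorname{Sym}_k\text{ with }X=Q_DXQ_D.\tag{4.4}$$

### 4.2 Absorbing the Noisy Look

A **noisy look** at $G$ is a sample $Z\sim N(\beta G,\beta I)$ in $\operatorname{Sym}_k$. We call $G$ a **$\Sigma$-Wishart** matrix if $G=\Sigma^{1/2}G_0\Sigma^{1/2}$ with $kG_0\sim\mathcal W_k$ and $\frac23I\preceq\Sigma\preceq2I$.

**Lemma 4.2 (Prior).** *There is a distribution $\nu$ on positive definite $k\times k$ matrices of norm at most $10$ with the following property. If $G\sim\nu$ and $Z$ is a noisy look at $G$, then $(G,Z)$ is within total variation distance $e^{-ck}$ of a pair in which, given $Z$, the matrix $G$ is $\Sigma(Z)$-Wishart.*

A **core algorithm** receives $Z$ and makes at most $T$ adaptive batches of queries $z\mapsto Gz$. Its queries must span a space of dimension at most $k/2$.

**Lemma 4.3 (Simulation).** *Stop the original algorithm just before answering the first round in which (4.4) fails. There is a core algorithm that, for every $G$, uses a noisy look at $G$ to sample $V$ and the answers of this stopped run from their exact joint distribution. If the run is not stopped, it also queries $V^\top\tilde x$, where $\tilde x$ is the output.*

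### 4.3 Batched Products with a Wishart Matrix

For a subspace $\mathcal K\subseteq\mathbb R^k$, let $\mathcal E(\mathcal K)=\max_{z\in\mathcal K}(2z_1-z^\top Gz)$.

**Lemma 4.4 (Constant progress per batch).** *Let $G$ be $\Sigma$-Wishart for a fixed $\Sigma$.*

1. *If $\mathcal K$ is spanned by $T\le k$ adaptive batches of queries to $G$, and always $\dim\mathcal K\le k/2$, then $\mathbb E\,\mathcal E(\mathcal K)\le100T$.*
2. *If $\ell^4\le k$, then $e_1^\top(G+4\ell^{-2}I)^{-1}e_1\ge\ell/30$ with probability $1-O(k^{-1/4})$.*

### 4.4 Proof of Theorem 3.2

By (4.1), with probability $1-o(1)$,

$$\tfrac12I\preceq V^\top V\preceq2I,\qquad I\preceq A-LVGV^\top\preceq2I.$$

On this event $\|A\|\le20L+2\le n$, so $A\in\mathcal P(n,k,n)$.

Let $f(x)=2b^\top x-x^\top Ax=\|x^*\|_A^2-\|x-x^*\|_A^2$. For $u\in\mathbb R^k$ and $x=L^{-1}V(V^\top V)^{-1}u$, the two bounds above give

$$Lf(x)\ge2u_1-u^\top Gu-\tfrac4L\|u\|^2.$$

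Maximizing over $u$ yields $Lf(x^*)\ge e_1^\top(G+\frac4LI)^{-1}e_1$. If $\tilde x$ is a $\frac12$-solution, then $f(\tilde x)\ge\frac34f(x^*)$. So $z=LV^\top\tilde x$ satisfies

$$2z_1-z^\top Gz\ \ge\ Lf(\tilde x)\ \ge\ \tfrac34\,e_1^\top\big(G+\tfrac4LI\big)^{-1}e_1.\tag{4.5}$$

Let $q$ be the success probability of the algorithm. The inequality between the two ends of (4.5) depends only on $V$, $G$ and the answers. By Lemmas 4.1 and 4.3, the span $\mathcal K$ of the core algorithm's queries contains such a $z$ with probability at least $q-o(1)$.

By Lemma 4.2, this remains true when $G$ is $\Sigma(Z)$-Wishart given $Z$. Part 2 of Lemma 4.4 then gives $\mathcal E(\mathcal K)\ge\ell/40$ with probability at least $q-o(1)$. By part 1 and Markov's inequality,

$$q\le4000T/\ell+o(1)<1/10.\qquad∎$$

## 5 Hiding the Core

We prove Lemma 4.1. Fix a round, and let all sums run over the measurements up to and including that round. Let $P$ project onto $H^\perp$, and put $V_d=VQ_d$. By construction,

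$$P\rho P\preceq\theta I,\qquad V_d=PV_d,\qquad GQ_{d+1}=Q_dGQ_{d+1}.\tag{5.1}$$

For $X\in\mathbb R^{n\times n}$, let $\mathcal M(X)=(\langle M_j,X\rangle)_j$. Then $\|\mathcal M(X)\|\le\|X\|_F$ and $\mathcal M(X^\top)=\mathcal M(X)$. For $U=PU\in\mathbb R^{n\times k}$, define the seminorms

$$\|U\|_a=\|\rho^{1/2}U\|,\qquad\|U\|_b=\sup_{Y=PY,\ \|Y\|_F\le1}\|\mathcal M(YU^\top)\|,$$

$$\mathcal N(U)=\|U\|_a+\sqrt{k\log n}\,\|U\|_b.$$

By (4.1) and (5.1), $\mathcal N(U)\le2\sqrt\theta\,\|U\|$. Set $s_*=\log n\sqrt{\theta k/n}$.

### 5.1 Independent Gaussian Directions

**Lemma 5.1.** *Fix the $M_j$, $P$ and a projection $Q$. Let $U=PU_0Q$, where $U_0$ has independent $N(0,1/n)$ entries. Then*

$$\mathbb E_p\|U\|_a\le C\sqrt{\theta k\log n/n},\qquad\mathbb E_p\|U\|_b\le C\sqrt{\theta\log n/n},\qquad\mathbb E_p\,\mathcal N(U)\le Cs_*.$$

*Moreover, with the supremum over symmetric $X=QXQ$ with $\|X\|_F\le1$,*

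$$\mathbb E_p\sup_X\Big\|\mathcal M\Big(UXU^\top-\frac{\operatorname{tr}X}nP\Big)\Big\|\le\frac{Cs_*}{\sqrt n}.\tag{5.2}$$

*Proof.* We apply Lemma 2.1 three times. For $\rho^{1/2}U$, the two variances are at most $m/n\le\theta k/n$ and $\theta k/n$.

For $Y\mapsto\mathcal M(YU^\top)$, the first variance is at most $\frac1n\sum_j\|M_jY\|_F^2\le\theta/n$. The adjoint is $y\mapsto P\mathcal M^*(y)U$, whose variance is at most $k/n\le\theta/n$. This proves the first three bounds.

For (5.2), let $U'$ be an independent copy of $U$. We have $\mathbb E\,U'XU'^\top=\frac{\operatorname{tr}X}nP$ and

$$UXU^\top-U'XU'^\top=U_+XU_-^\top+U_-XU_+^\top,\qquad U_\pm=(U\pm U')/\sqrt2.$$

The matrices $U_\pm$ are independent copies of $U$. By Jensen's inequality, it suffices to bound the norm of the map $X\mapsto\mathcal M(U_+XU_-^\top)$. Given $U_-$, this map is Gaussian, with variances at most $\|U_-\|_a^2/n$ and $k\|U_-\|_b^2/n$. Lemma 2.1 and the first two bounds give (5.2). ∎

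### 5.2 The Gradient of the Log-Likelihood

The gradient will be expressed through $\Xi=\sum_j\xi_jM_j$.

**Lemma 5.2.** *For every $d\ge0$, we have $\mathbb E_p\|P\Xi V_d\|\le C\,\mathbb E_p\,\mathcal N(V_d)+C/n$.*

*Proof.* Condition on $V$ with $\|V\|\le2$, and fix a unit vector $\zeta\in\mathbb R^k$. Apply Lemma 2.2 with $x_j=M_jV\zeta$, and write $\Sigma_\zeta=\sum_jx_jx_j^\top$. Orthonormality of the $M_j$ gives $\|\Sigma_\zeta\|\le4$. With probability $1-e^{-t}$,

$$\|P\Xi V\zeta\|^2\le\big(\|P\Sigma_\zeta P\|+a\big)\big(\operatorname{tr}(\Sigma_\zeta)/a+2t\big).$$

This follows deterministically from the event in Lemma 2.2, so $P$ may depend on the answers.

Take $t=Ck\log n$. Apply a union bound over an $n^{-4}$-net of unit vectors $\zeta$ and over the powers of two $a\in[n^{-4},4]$. Choosing the least such $a\ge\|P\Sigma_\zeta P\|$ gives

$$\|P\Xi V\zeta\|\le C\Big(\|\rho^{1/2}V\zeta\|+\sqrt{k\log n}\,\|P\Sigma_\zeta P\|^{1/2}+1/n\Big).\tag{5.3}$$

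Each term involving $\zeta$ is a seminorm of $\zeta$, and is $O(n^2)$-Lipschitz when $\|\Xi\|_F\le n^2$. So (5.3) holds for all unit $\zeta$, except on an event of probability at most $e^{-k}$. This event includes the failure of our bounds on $\|V\|$ and $\|\Xi\|_F$.

If $\zeta=Q_d\zeta$, then $\|\rho^{1/2}V\zeta\|\le\|V_d\|_a$ and

$$\|P\Sigma_\zeta P\|^{1/2}=\sup_{u=Pu,\ \|u\|=1}\|\mathcal M(u\zeta^\top V_d^\top)\|\le\|V_d\|_b.$$

By Cauchy–Schwarz, the exceptional event contributes at most $\operatorname{poly}(n)\,e^{-k/2p}\le1/n$ to the $L^p$ norm. ∎

### 5.3 Proof of Lemma 4.1

Condition on $b$ and the answers, which fixes the $M_j$ and $P$. Next condition on $(I-P)V$, which fixes every $Q_d$. Finally, condition on $V(I-Q_{d+1})$.

The remaining unknown is $V_{d+1}$, an element of the space $\{U:U=PUQ_{d+1}\}$. Varying it does not change $b$, because $Q_{d+1}e_1=0$. By Bayes' rule and (4.2), its law is the Gaussian prior on this space tilted by $e^\psi$, where

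$$\psi=-\tfrac12\sum_j\big(y_j-\langle\Phi_j,G\rangle\big)^2.$$

This is a nonpositive polynomial in $V_{d+1}$. Its gradient with respect to the standardized variable $\sqrt n\,V_{d+1}$ is, by (5.1),

$$2\gamma P\Xi VGQ_{d+1}=2\gamma P\Xi V_dGQ_{d+1}.$$

Apply Lemma 2.3 with the operator norm, and then average over the conditioning. We obtain $V_{d+1}=U_{d+1}+\Delta_{d+1}$, where $U_{d+1}$ is conditionally Gaussian as in Lemma 5.1. Writing $s_d=\mathbb E_p\,\mathcal N(V_d)$, Lemma 5.2 gives

$$\mathbb E_p\|\Delta_{d+1}\|\le\frac{C\gamma}{\sqrt n}\Big(s_d+\frac1n\Big).\tag{5.4}$$

Since $\gamma\sqrt{\theta/n}=\sqrt{c_0}/\log n$, it follows that

$$s_{d+1}\le Cs_*+2\sqrt\theta\;\mathbb E_p\|\Delta_{d+1}\|\le Cs_*+s_d/2.$$

We have $s_0\le C\sqrt\theta$, and hence $s_{D-1}\le Cs_*$. Then (5.4) gives $\mathbb E_p\|\Delta_D\|\le C\sqrt{k/n}$.

Write $U=U_D$ and $\Delta=\Delta_D$. For symmetric $X=Q_DXQ_D$ with $\|X\|_F\le1$,

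$$VXV^\top-\tfrac{\operatorname{tr}X}nI=\Big(UXU^\top-\tfrac{\operatorname{tr}X}nP\Big)+\big(\Delta XU^\top+UX\Delta^\top\big)+\Delta X\Delta^\top-\tfrac{\operatorname{tr}X}n(I-P).$$

Apply $\mathcal M$ to the four terms. The first is controlled by (5.2). The second has norm at most $2\|\Delta\|\|U\|_b$, and the third at most $\|\Delta\|^2$. The fourth has norm at most $k/n$, since $\dim H\le k$.

A random variable exceeds $e$ times its $L^p$ norm with probability at most $n^{-2}$. So with probability $1-3n^{-2}$, all four norms are at most $Cs_*/\sqrt n$, uniformly in $X$. In that case

$$\sum_j\langle\Phi_j,X\rangle^2\le C\gamma^2s_*^2=Cc_0k.$$

The constant $C$ does not depend on $c_0\le1$. Choose $c_0$ so that $Cc_0\le1/800$, and take a union bound over the $r\le n$ rounds. ∎

## 6 Absorbing the Noisy Look

### 6.1 Proof of Lemma 4.2

Let $\mu$ be the law of $X/k$ for $X\sim\mathcal W_k$. Consider the probability measure proportional to

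$$\exp\Big(\langle Z,G\rangle-\frac{\|Z\|_F^2}{2\beta}\Big)\,\mathbf 1\{\|G\|\le10\}\,\mathbf 1\{\|Z\|\le k/4\}\;\mu(dG)\,dZ,\tag{6.1}$$

and let $\nu$ be its $G$-marginal.

Given $G$, the matrix $Z$ is a noisy look conditioned on $\|Z\|\le k/4$. An unconditioned noisy look has norm at most $10\beta+2\sqrt{\beta k}=k/8$ with probability $1-e^{-ck}$.

Given $Z$, put $\Sigma=(I-2Z/k)^{-1}$, so that $\frac23I\preceq\Sigma\preceq2I$. Write $G=\Gamma\Gamma^\top$ with $N(0,1/k)$ entries under $\mu$. The factor $e^{\langle Z,G\rangle}$ changes the density of $\Gamma$ to one proportional to $\exp(-\frac k2\operatorname{tr}\Gamma^\top\Sigma^{-1}\Gamma)$. Thus $G$ is $\Sigma$-Wishart conditioned on $\|G\|\le10$. That event also has probability $1-e^{-ck}$.

Both distributions in the lemma are therefore within $e^{-ck}$ of (6.1). ∎

### 6.2 Proof of Lemma 4.3

The core algorithm samples $V$ and runs the original algorithm on $b=Ve_1$. In each round it updates $H$ and queries $\mathcal K_0,\dots,\mathcal K_D$ in $D+1$ batches. It stops if (4.4) fails.

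Let $\Pi$ be the projection $X\mapsto Q_DXQ_D$ on $\operatorname{Sym}_k$. The queries determine $G-\Pi G$. The rest of each answer is extracted from $Z$, which we update as we go. Define

$$\Lambda=\beta\Pi-\sum_{j\text{ answered}}(\Pi\Phi_j)\otimes(\Pi\Phi_j).$$

We maintain the invariant that $Z\sim N(\Lambda G,\Lambda)$, conditionally on $V$, $G$ and the answers so far. It holds at the start, when $\Pi$ is the identity.

When $\Pi$ shrinks to $\Pi'$, replace $Z$ by $\Pi'Z-\Pi'\Lambda(G-\Pi'G)$. This uses only known parts of $G$, and it restores the invariant with $\Lambda'=\Pi'\Lambda\Pi'$.

To answer measurement $j$, put $\phi=\Pi\Phi_j$. By (4.4), $\Lambda-\phi\otimes\phi$ is positive definite on the range of $\Pi$. Taking inverses on that range, we get $v=\langle\phi,\Lambda^{-1}\phi\rangle<1$. Draw a fresh $g\sim N(0,1)$ and set

$$y'=\langle\phi,\Lambda^{-1}Z\rangle+\sqrt{1-v}\,g,\qquad Z'=Z-y'\phi.$$

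Then $y'\sim N(\langle\phi,G\rangle,1)$ and $\operatorname{Cov}(Z,y')=\phi$. Hence $Z'$ is independent of $y'$ and satisfies the invariant with $\Lambda-\phi\otimes\phi$. Return $y_j=y'+\langle\Phi_j,G-\Pi G\rangle$, which has the law (4.2).

One final batch queries $V^\top\tilde x$. There are at most $T$ batches, and by (4.3) their span has dimension at most $k/2$. ∎

## 7 Batched Products with a Wishart Matrix

*Proof of Lemma 4.4.* Substituting $u=\Sigma^{1/2}z$ turns queries to $G$ into queries to $G_0$. The objective becomes $2h^\top u-u^\top G_0u$, where $h=\Sigma^{-1/2}e_1$ and $\frac12\le\|h\|^2\le\frac32$.

**Part 1.** Let $\mathcal U_t$ be the span of the first $t$ batches. Let $u_t$ maximize the objective on $\mathcal U_t$, with value $\mathcal E_t$ and residual $h_t=h-G_0u_t\in\mathcal U_t^\perp$. Let $G_t$ be the Schur complement of $G_0$ on $\mathcal U_t^\perp$. For $v\in\mathcal U_t^\perp$, the maximum of the objective over $v+\mathcal U_t$ is

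$$\mathcal E_t+2h_t^\top v-v^\top G_tv.$$

We claim that $kG_t\sim\mathcal W_d$ given the history, where $d=k-\dim\mathcal U_t$. This holds for $t=0$. The next batch may be taken to span a subspace of $\mathcal U_t^\perp$, of some dimension $q$. By rotation invariance, take it to be the first $q$ coordinates. The new answers are then equivalent to the blocks $X_{11},X_{21}$ of $X=kG_t$. So Lemma 2.4 carries the claim to $t+1$.

Split $h_t=(h',h'')$ in the same way. Block elimination gives

$$\mathcal E_{t+1}-\mathcal E_t=k\,h'^\top X_{11}^{-1}h',\qquad h_{t+1}=h''-X_{21}X_{11}^{-1}h'.$$

Since $d-q\ge k/2$, Lemma 2.4 yields, conditionally on the history,

$$\mathbb E[\mathcal E_{t+1}-\mathcal E_t]=\frac{k\|h'\|^2}{d-q-1}\le3\|h_t\|^2,$$

$$\mathbb E\|h_{t+1}\|^2=\|h''\|^2+\frac{d-q}{d-q-1}\|h'\|^2\le\Big(1+\frac3k\Big)\|h_t\|^2.$$

For $T\le k$, this gives $\mathbb E\,\mathcal E_T\le3e^3T\|h\|^2\le100T$.

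**Part 2.** The quantity to be bounded is at least $h^\top(G_0+6\ell^{-2}I)^{-1}h$. Rotate $h$ to a multiple of $e_1$, and write $G_0=BB^\top$ with $B$ the bidiagonal matrix of Lemma 2.4 divided by $\sqrt k$.

By Chebyshev's inequality, the $2\ell$ nonzero entries in the first $\ell$ columns of $B$ all lie within $1/\ell$ of $1$, except with probability $O(\ell^3/k)=O(k^{-1/4})$. Take $u_i=(-1)^{i-1}(\ell+1-i)$ for $i\le\ell$, and $u_i=0$ otherwise. Then $B^\top u$ has at most $\ell$ nonzero entries, each at most $3$ in absolute value, and $\|u\|^2\le\ell^3$. By Cauchy–Schwarz,

$$h^\top(G_0+6\ell^{-2}I)^{-1}h\ge\frac{(h^\top u)^2}{u^\top(G_0+6\ell^{-2}I)u}\ge\frac{\ell^2/2}{9\ell+6\ell}=\frac\ell{30}.\qquad∎$$

## 8 Analysis of the Shifted Nyström Solver

*Proof of Theorem 3.1.* Clip the eigenvalues of $A$ at $3$ to write $A=B+E$, where $B=UU^\top$, $U\in\mathbb R^{n\times k}$ and $\frac12I\preceq E\preceq3I$. Put $\mu=\operatorname{tr}(E)/n$. With probability $0.99$,

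$$\|\Omega^\top E\Omega-\mu I\|\le C_1\eta,\qquad U^\top\Omega\Omega^\top U\succeq\tfrac12\eta^2U^\top U.\tag{8.1}$$

The first bound follows from Bernstein's inequality for a weighted sum of $\chi^2$ variables and a net of the sphere in $\mathbb R^s$. The second is the smallest singular value bound for a Gaussian matrix, using $s\ge Ck$. The first also implies $\|\Omega\|\le C$.

**The shift.** Every $(k+1)\times(k+1)$ principal block of $\Omega^\top B\Omega$ has smallest eigenvalue zero. Weyl's inequality gives $|\hat\mu-\mu|\le C_1\eta$, so $\|\hat A-\Omega^\top B\Omega\|\le2C_1\eta$. In particular, $K\asymp S^\top BS+\eta I$.

By Lemma 2.5, with probability $0.99$ we have $\|(I-YY^\top)\Omega^\top B\Omega\|\le6C_1\eta$. Hence $\|U^\top\Omega(I-YY^\top)\|^2\le6C_1\eta$. With $X=U^\top SS^\top U$, (8.1) now gives

$$\tfrac12\eta^2U^\top U\preceq X+6C_1\eta I.\tag{8.2}$$

**Quality of the preconditioner.** Since $\|K^{-1/2}S^\top E\|^2\le C/\eta$,

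$$M\asymp BSK^{-1}S^\top B+\eta^{-1}I\asymp UX(X+\eta I)^{-1}U^\top+\eta^{-1}I.$$

Moreover, by (8.2),

$$0\preceq B-UX(X+\eta I)^{-1}U^\top=\eta\,U(X+\eta I)^{-1}U^\top\preceq C\eta^{-1}I.$$

Thus $M\asymp B+\eta^{-1}I$, and $cA\preceq M\preceq C\eta^{-1}A$. Preconditioned CG with any fixed symmetric operator $\asymp M^{-1}$ therefore needs $O(\eta^{-1/2}\log(1/\epsilon))$ iterations, and $\eta^{-1/2}=(n/s)^{1/4}$.

**Applying it.** Let $N=FF^\top+\eta^{-1}I$, so that $M^{-1}=\eta(I-F^\top N^{-1}F)$. With probability $0.99$, the sketch $F\Psi$ provides a known matrix $\tilde N$ with $\tilde N/3\preceq N\preceq\tilde N$. Running $t$ Richardson steps applies the symmetric operator

$$R=\sum_{j<t}(I-\tilde N^{-1}N)^j\tilde N^{-1},\qquad\big(1-(2/3)^t\big)N^{-1}\preceq R\preceq N^{-1}.$$

Therefore

$$M^{-1}\preceq\eta(I-F^\top RF)\preceq M^{-1}+\eta(2/3)^tI\preceq2M^{-1}$$

for $t=O(\log(n\kappa))$. Each product with $F$ or $F^\top$ is one product with $A$, which costs $n$ measurements. Each setup round costs $O(sk)$ measurements. ∎

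## 9 Distributed and Streaming Algorithms

In a **protocol**, the servers hold symmetric matrices summing to $A$, and they share $b$ and a random string. In each round they write on a public board in a fixed order, $w$ bits each. A message is any measurable function of the server's matrix, the board and the shared data. The output is a function of the board and the shared data.

### 9.1 From Protocols to Measurements

**Lemma 9.1.** *Consider an $r$-round protocol for $2n^3$ servers with $1\le rw\le n^2$. There is a random way of splitting $A$ among the servers, and a $2r$-round algorithm with at most $800rw$ measurements, such that their outputs are within total variation distance $o(1)$, uniformly over $b$ and $\|A\|_F\le n^2$.*

*Proof.* Fix the shared data. Put $J=n^3$ and $N=\dim\operatorname{Sym}_n$, and let $\varphi$ be the standard Gaussian density on $\operatorname{Sym}_n$. Set $R=n^22^J$ and $a=A/R$, so that $\|a\|_F\le2^{-J}$.

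Server $j$ receives $RX_j$, where $X_1,\dots,X_{2J}$ are standard Gaussians conditioned on having sum $a$. Call this law $\mathbb P_a$. The unconditioned sum has density

$$\varphi^{*2J}(a)=(2J)^{-N/2}\varphi(0)\,e^{-\|a\|_F^2/4J}.\tag{9.1}$$

We will use that $B_0:=2^{2rw}(2J)^{N/2}=2^{o(J)}$.

The inputs consistent with a partial transcript $\tau$ form a product set. Let $g_j$ be $\varphi$ restricted to the $j$th factor, and let $m_j=\int g_j$. Then

$$\mathbb P_a(\tau)=(g_1*\dots*g_{2J})(a)\big/\varphi^{*2J}(a).\tag{9.2}$$

We ignore transcripts with some $m_j=0$, which have probability zero.

**The algorithm.** Split each round into two phases, one for each half of the servers. In a phase, let $I$ be the half that is silent. Call a frequency $\xi\in\operatorname{Sym}_n$ **resonant** if

$$\frac1J\sum_{j\in I}|\hat g_j(\xi)|/m_j>\frac12,\qquad\text{where }\hat g_j(\xi)=\int g_j(x)e^{-i\langle\xi,x\rangle}dx.$$

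This depends only on the transcript $\tau$ before the phase.

Maintain a subspace $\mathcal F$, initially zero. Before each phase, add resonant frequencies to $\mathcal F$ one at a time, as long as one lies at distance more than $3$ from $\mathcal F$. Measure the projection $a'$ of $a$ onto $\mathcal F$. Then sample the phase from $\mathbb P_{a'}(\cdot\mid\tau)$, choosing arbitrarily if $\mathbb P_{a'}(\tau)=0$. In total this takes $2r$ rounds and $\dim\mathcal F$ measurements.

**Accuracy.** Let $\tau'$ extend $\tau$ by one phase, and fix two servers $j_1,j_2\notin I$. For a resonant $\xi$, we have $|\langle\xi,a-a'\rangle|\le3\cdot2^{-J}$. For any other $\xi$, the AM–GM inequality gives $\prod_{j\in I}|\hat g_j(\xi)|\le2^{-J}\prod_{j\in I}m_j$.

Apply Fourier inversion, using Cauchy–Schwarz and Plancherel for the factors $j_1,j_2$. It shows that the numerators in (9.2) for $\tau'$, at $a$ and at $a'$, differ by at most

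$$3\cdot2^{-J}\varphi(0)\prod_{j\ne j_1,j_2}m_j.$$

Once the messages of $j_1$ and $j_2$ are fixed, the other inputs determine the transcript. So these products sum to at most $2^{2rw}$ over all $\tau'$. With (9.1), we get

$$\sum_{\tau'}|\mathbb P_a(\tau')-\mathbb P_{a'}(\tau')|\le CB_02^{-J},$$

where $a'$ depends on the prefix $\tau$. Summing over extensions gives the same bound for the prefixes. Hence

$$\sum_{\tau'}\big|\mathbb P_a(\tau')-\mathbb P_a(\tau)\,\mathbb P_{a'}(\tau'\mid\tau)\big|\le2CB_02^{-J}.$$

Adding these errors over the $2r$ phases gives total variation distance $o(1)$.

**Number of measurements.** Fix a half $I$, and let $\xi_1,\xi_2,\dots$ be the frequencies added while it is silent. Put $d=400rw$. First suppose that one server outside $I$ sends fixed messages, and that all other inputs are independent standard Gaussians.

When $\xi_l$ is added, the inputs $X_j$ for $j\in I$ are conditionally independent with densities $g_j/m_j$. Choose angles $\vartheta_{jl}$, determined by the transcript, so that

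$$Y_{jl}=\cos(\langle\xi_l,X_j\rangle-\vartheta_{jl})$$

has conditional mean $|\hat g_j(\xi_l)|/m_j$. By Hoeffding's inequality, $\sum_{j\in I}Y_{jl}\ge J/4$ for every added frequency, except with probability $Ne^{-J/32}$.

On the other hand, fix a list of $d$ frequencies and their angles, with each frequency at distance more than $3$ from the span of the earlier ones. Given the earlier inner products, each $Y_{jl}$ then has mean at most $e^{-9/2}<1/8$. By the Azuma–Hoeffding inequality,

$$\Pr\Big\{\sum_{j\in I}\sum_{l\le d}Y_{jl}\ge Jd/4\Big\}\le e^{-Jd/128}.$$

There are at most $2^{2Jrw}$ transcripts, and hence at most that many lists. So $d$ frequencies are added with probability at most $Ne^{-J/32}+e^{-J}$.

Now return to $\mathbb P_a$. The excluded server has $2^{rw}$ possible message sequences. By (9.1), the other $2J-1$ inputs have density at most $2(2J)^{N/2}$ with respect to independent Gaussians. The probability therefore grows by a factor of at most $2B_0$, and remains $o(1)$.

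Applying this to both halves, we may stop the algorithm before $\dim\mathcal F$ exceeds $800rw$, at a further cost of $o(1)$. ∎

### 9.2 Proof of Theorem 1.3

**Part 1.** Put $\sigma=\epsilon/(20\sqrt n)$ and $A'=A+\sigma W$, with $W$ standard Gaussian. With probability $1-o(1)$ we have $\|A'-A\|\le\epsilon/10$. Then Theorem 3.1 applies to $A'$, and an $\epsilon/2$-solution for $A'$ is an $\epsilon$-solution for $A$.

Orthonormal measurements of $A'$ have the form $\langle M_j,A\rangle+\sigma\xi_j$ with independent standard Gaussians $\xi_j$. To simulate one, each server announces its share of $\langle M_j,A\rangle$ modulo $4n\kappa$, rounded to $O(\log(n\kappa/\epsilon))$ bits. Since $|\langle M_j,A\rangle|\le n\kappa$, this determines the sum to within $\sigma/n^3$. The servers add $\sigma\xi_j$ from the shared randomness.

There are at most $n^2$ measurements, so rounding changes the law of the run by at most $1/n$. Each round of width $w$ takes $O(\log(n\kappa/\epsilon))$ protocol rounds. The schedule of Section 3 gives the claimed count.

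**Part 2.** If $rw>n^2$, the bound is immediate. Otherwise combine Lemma 9.1 with Theorem 3.2 for $2r$ rounds. Optimality of part 1 follows by the case distinction in the proof of Theorem 1.1.

**Part 3.** Present the servers' matrices one after another, entry by entry. Each server runs the streaming algorithm on its part and writes the resulting memory state on the board. An $r$-pass algorithm with $w$ bits of memory, whose output is determined by its final state and the shared data, thus becomes an $r$-round protocol. Part 2 applies. ∎

## Appendix A: Omitted Proofs

*Proof of Lemma 2.3.* Let $f\propto e^\psi$ be the density of $X$ with respect to the standard Gaussian measure $\mu_\infty$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. The measures $\mu_t=(P_tf)\mu_\infty$ solve the continuity equation with the smooth velocity field

$$v_t=-\nabla\log P_tf=-e^{-t}\,\frac{P_t(f\nabla\psi)}{P_tf}.$$

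By Jensen's inequality and the invariance of $\mu_\infty$,

$$\int\|v_t\|_*^p\,d\mu_t\le e^{-pt}\int P_t\big(f\|\nabla\psi\|_*^p\big)\,d\mu_\infty=e^{-pt}\,\mathbb E\|\nabla\psi(X)\|_*^p<\infty.$$

A solution of the continuity equation whose velocity is locally Lipschitz and integrable is transported by the flow of that velocity [AGS08, Proposition 8.1.8]. So the solution of $\dot X_t=v_t(X_t)$ with $X_0=X$ exists almost surely and has law $\mu_t$. Minkowski's inequality gives, for $s\le t$,

$$\mathbb E_p\|X_t-X_s\|_*\le(e^{-s}-e^{-t})\,\mathbb E_p\|\nabla\psi(X)\|_*.$$

Hence $X_t$ converges in $L^p$ to a limit $X'$ with law $\mu_\infty$. Taking $s=0$ and $t\to\infty$ proves the lemma. ∎
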